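# Sharp Ratios for Outliers-Resistant k-Means++: A Threshold at Exponent Three

Claude

*Autonomous unpublished manuscript*

**Abstract:** The k-means++ algorithm draws $k$ centers one at a time, choosing a point with probability proportional to its current cost. Statman, Rozenberg and Feldman extended its logarithmic guarantee to $\rho$-metrics, to M-estimators, and to clustering with $m$ outliers. We determine how far these guarantees can be improved, in terms of the worst-case expected approximation ratio.
(i) For $\rho$-metrics the ratio is $\rho(\rho+1)\ln k+O(\rho^2)$. (ii) For the class of losses with Log-Log Lipschitz exponent $r\ge1$ over arbitrary metric spaces, the ratio is $(2^r+o(1))\ln k$ if and only if $r\le3$. (iii) For $1\le r\le 3$ and fixed $k\ge3$, the algorithm that reduces $m$ outliers to $k+m$ sampled centers has ratio $(2^r+o(1))\ln m$ on this class.

**Keywords:** Clustering, Lower bounds, M-estimators, Outliers

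---

## 1. Introduction

We begin with the cost functions under study and the known bounds for sampling centers, without and with outliers. The new results follow in Section 2.

### 1.1. Clustering

Given points and a dissimilarity $f$, the goal is to choose $k$ centers that minimize the total dissimilarity between the points and their nearest centers. In robust clustering $f=\varphi(\mathrm{dist})$ for a loss $\varphi$ of limited growth, such as Huber's loss or $\min\{x^2,1\}$.

Statman, Rozenberg and Feldman [1] describe such functions by two parameters. The first is the factor $\rho$ by which $f$ may violate the triangle inequality. The second is the *Log-Log Lipschitz exponent* $r$, which requires $\varphi(\Delta x)\le\Delta^r\varphi(x)$ for $\Delta>1$. The two losses above have $r=2$.

### 1.2. Seeding

Let $H_j=\sum_{i=1}^j1/i$ and $H_0=0$. For $r$-th powers of distances, the analysis of k-means++ in [2] gives an expected ratio of at most $4^r(1+H_{k-1})$. For $\rho$-metrics, [1] gives $8\rho^2(1+\ln k)/\delta^2$ with probability $1-\delta$.

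For squared Euclidean distances, the coefficient of $\ln k$ was reduced to 5 in [3]. Reddy [4] recently found the exact ratio in this case, whose leading term is $2\ln k$.

For general metrics, the best bounds that we know are due to Kaplan and Naori [5]. They settle $r=1$, where the ratio is $2(1+H_{k-1})$. For $r>1$ they bound the coefficient of $\ln k$ from below by $2^r$. Their upper bound is $3^{r-1}+2^r$, and also about $4.383$ when $r\le2$. This leaves the intervals $[4,4.383]$ for squares and $[8,17]$ for cubes. For $k=2$ and integer $r$ they also give an input with ratio $3^r/4$.

### 1.3. Clustering with outliers

Here the $m$ most expensive points are left out of the cost. The algorithm of [1] draws $k+m$ centers, moves each point to its nearest center, and solves the outliers problem on this small weighted set. A summary of this kind also appears in [6]. The ratio in [1] is $O(\log(k+m))$ for constant $\rho$, and no lower bound is given there.

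## 2. Our contribution

The bounds of [1] raise the question: "what is the true price of running k-means++ with a robust cost?" We give three answers.

(i) For $\rho$-metrics, the coefficient of $\ln k$ is exactly $\rho(\rho+1)$. The right dependence on the failure probability is $1/\delta$. See Theorem 10 and Corollary 11.

(ii) For losses of exponent $1\le r\le3$ over arbitrary metrics, the coefficient is exactly $2^r$. This closes the gaps of [5] in the leading term for this range. For every $r>3$ the coefficient is strictly larger than $2^r$, and it is always at least $3^r/10$. See Theorem 16.

(iii) The outliers algorithm of [1] must lose a logarithm in $m$, already for $k=3$. For $1\le r\le 3$, $k\ge 3$ and $\ln k=o(\ln m)$, its ratio is $(2^r+o(1))\ln m$. See Theorem 17.

The additive terms are not optimized, so the bounds of [5] may be smaller unless $k$ is large.

### 2.1. Why the threshold is three

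Suppose that the existing centers are at distance $R$ from a cluster of diameter about 1. The first draw from the cluster is then biased by about $1/R$. A suitably shaped cluster turns this bias into a relative extra cost of $R^{-2}$. In the continuous-time form of the algorithm, later draws cancel the bias after time about $1/R$, while the wait for the first draw takes $R^{-r}$. The bias therefore pays off when $R^{-2}\gg R^{1-r}$, that is, when $r>3$.

The main work is to prove that no cluster does better when $r\le3$. We use the charges of Dasgupta [7] and the per-cluster accounting of [4], in which a later draw repairs a poor first draw. The cap at 1 in Definition 7 plays the role of the balancing in [5,8]. For $r\le2$, Lemma 13 adapts the Euclidean repair argument of [4]. For $2<r\le3$, Lemma 14 uses a new potential that credits every improving draw, together with a quadratic bound on $f$ that is exact to second order.

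## 3. Triangular Calculus

We work with two families of dissimilarities. Throughout, $x_+=\max\{x,0\}$ and $x_-=(-x)_+$.

**Definition 1** ($\rho$-metric and $r$-power)**.** *Let $P$ be finite, let $f:P^2\to[0,\infty)$ be symmetric and zero on the diagonal, and let $\rho,r\ge1$. The pair $(P,f)$ is a* $\rho$-metric *if $f(x,z)\le\rho(f(x,y)+f(y,z))$ for all $x,y,z\in P$. It is an* $r$-power *if $f^{1/r}$ satisfies the triangle inequality.*

The next lemma connects $r$-powers to M-estimators.

**Lemma 2.** *Let $r\ge1$, and let $\varphi$ be non-decreasing with $\varphi(0)=0$ and $\varphi(\Delta x)\le\Delta^r\varphi(x)$ for all $x>0$, $\Delta>1$. Then $\varphi(\mathrm{dist})$ is an $r$-power for every metric $\mathrm{dist}$. Every $r$-power is a $2^{r-1}$-metric, and an $\ell$-power for all $\ell\ge r$.*

**Proof.** The function $\varphi(x)^{1/r}/x$ is non-increasing, so $\varphi^{1/r}$ is subadditive as well as monotone. This gives the first claim. The others follow from the convexity of $x^r$ and the subadditivity of $x^{r/\ell}$. □

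Conversely, $\varphi(x)=x^r$ yields every $r$-power, after merging points at distance zero. So the worst case over losses of exponent $r$ is the worst case over $r$-powers.

We also need a comparison of means. It is of a classical type, and we include its proof.

**Lemma 3.** *For $r\ge2$ and $y,z\ge0$,*
$$\Big(\frac{y^{2/r}+z^{2/r}}2\Big)^r\le yz+\frac{(y-z)^2}{2r}.$$

**Proof.** By continuity and symmetry, assume that $y/z=e^{rs}$ with $s\ge0$. After division by $yz$, the claim is $\cosh^rs\le1+(\cosh rs-1)/r$. Equality holds at $s=0$, so it suffices to show $r\cosh^{r-1}s\,\sinh s\le\sinh rs$. With $x=\tanh s$ this reads
$$rx\le\tfrac12\big((1+x)^r-(1-x)^r\big),\qquad 0\le x\le1. \tag{1}$$
Both sides of (1) vanish at 0. The right side has derivative at least $r$, by convexity of the $(r-1)$-th power. □

## 4. k-Means++ for ρ-metrics

Let $w:P\to(0,\infty)$ be weights. Put $f(p,X)=\min_{x\in X}f(p,x)$ and $f(Q,X)=\sum_{p\in Q}w(p)f(p,X)$. Let $f^*(P,k)$ be the minimum of $f(P,X)$ over sets $X\subseteq P$ of size $k$.

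**Algorithm 1:** KMEANS++$(P,w,f,k)$.

1. Draw $y\in P$ with probability proportional to $w(y)$, and set $Y:=\{y\}$.
2. While $|Y|<k$ and $f(P,Y)>0$, draw $y$ with probability proportional to $w(y)f(y,Y)$ and add it to $Y$.
3. Return $Y$.

**Definition 4** (worst-case ratios)**.** *Let $\alpha_k(\rho)$ be the supremum of $E[f(P,Y)]/f^*(P,k)$ over weighted $\rho$-metrics with $f^*(P,k)>0$. Let $\tilde\alpha_k(r)$ be the same supremum over $r$-powers.*

The first draw from a cluster is bounded as in [1,2].

**Lemma 5.** *Let $(P,f)$ be a $\rho$-metric, $Q\subseteq P$, $x^*\in P$ and $A=f(Q,x^*)$. Given the past, and given that the next draw lands in $Q$, the expected new cost of $Q$ is at most $4\rho^2A$. For the draw in Line 1 it is at most $2\rho A$.*

**Proof.** Scale the weights so that $w(Q)=1$. Averaging $f(x,y)\le\rho(f(x,x^*)+f(y,x^*))$ gives $\sum_{x\in Q}w(x)f(Q,x)\le2\rho A$, which is the second claim.

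Let $X\neq\emptyset$ be the current centers and $\lambda=f(Q,X)$. Then $f(x,X)\le\rho(\lambda+f(Q,x))$ for $x\in Q$. Hence
$$f(x,X)\min\{\lambda,f(Q,x)\}\le2\rho\lambda f(Q,x).$$
Multiply by $w(x)/\lambda$ and sum over $x\in Q$. □

Fix a partition of $P$ into clusters $P_1,\dots,P_k$ and a set $O$, which is empty except in Section 6. Fix centers $x_i^*\in P$ and put $A_i=f(P_i,x_i^*)$.

A cluster is *covered* once it contains a drawn point. A draw from a covered cluster is *wasted*. For each wasted draw, that cluster is *charged* the average cost of the uncovered clusters just before the draw. An empty average is zero. When counting charges, we let the sampling continue until the cost is zero.

Suppose that $u$ clusters have average cost $c>0$, and condition on the next draw landing in one of them. By the Cauchy–Schwarz inequality, the expected current cost of the chosen cluster is at least $c$. So the new average $c'$ of the other $u-1$ clusters satisfies
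$$E[c']\le c. \tag{2}$$

The following lemma is the argument of [7], written per cluster as in [4].

**Lemma 6.** *Let $Y$ be the output of* KMEANS++$(P,w,f,k+|O|)$ *on a $\rho$-metric.*

*(i) $E[f(P\setminus O,Y)]$ is at most $4\rho^2\sum_iA_i$ plus the expected total charge.*

*(ii) A covered cluster $Q$ of current cost $\lambda$ has expected future charge at most $\lambda H_{k-1}$.*

**Proof.** (i) Let $\omega$ count the wasted draws, and let $c$ be the average cost of the uncovered clusters. After the first draw, $\omega c=0$. A wasted draw increases $\omega c$ by at most its charge. A draw from $O$ does not increase it. By (2), a draw from an uncovered cluster does not increase it in expectation.

Unless the cost vanishes earlier, there is a $k$-th draw outside $O$. Just after it, exactly $\omega$ clusters are uncovered, so their total cost is $\omega c$. Lemma 5 bounds the cost of the covered clusters.

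(ii) Let $u$ be the number of uncovered clusters. We prove the bound $\lambda H_u$ by backward induction on the number of centers. If $c=0$, all future charges vanish. Otherwise, draws from $Q$ have sampling mass $\lambda$ and are charged $c$. Draws from uncovered clusters have mass $uc$ and lower the bound by at least $\lambda/u$. These contributions cancel, and no draw raises the bound. □

To improve on (ii) we account for repairs. In the next definition, $\psi_x$ measures the extra charge caused by drawing $x$.

**Definition 7** (certificate)**.** *Let $Q$ be a cluster and $\Gamma>0$. Rescale $w$ and $f$ so that $w(Q)=1$ and costs are measured in units of $\Gamma$. Let $K\ge f$ be a function on $Q^2$, and put*
$$h_x=\sum_{y\in Q}w(y)K(x,y),\qquad e_x=h_x-1.$$
*A* $\Gamma$-certificate *consists of such a $K$ and concave differentiable functions $\psi_x:[0,\infty)\to\mathbb R$, for $x\in Q$, with $\psi_x(0)=0$ and $\psi_x(t)\ge-t$. They must satisfy the following for all $t>0$.*

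*(a) For every non-empty $X\subseteq P$,*
$$\sum_{y\in Q}w(y)f(y,X)\min\{1,\psi_y(t)\}\le1.$$

*(b) For every $x\in Q$ with $\psi_x(t)<1$,*
$$\sum_{y\in Q}w(y)K(x,y)\min\{1,(\psi_x(t)-\psi_y(t))_+\}\ge e_x-\psi_x'(t).$$

**Lemma 8.** *Let $(P,f)$ be a $\rho$-metric, $O=\emptyset$ and $\gamma\ge2\rho$. If every cluster with $A_i>0$ has a $\gamma A_i$-certificate, then*
$$E[f(P,Y)]\le(\gamma H_{k-1}+4\rho^2)\sum_iA_i.$$

**Proof.** By Lemma 6(i), it suffices to bound the expected charge of $Q=P_i$ by $\gamma A_iH_{k-1}$. If $A_i=0$, then $Q$ has cost zero once covered and is never charged. Given that the first center lies in $Q$, the bound follows from Lemmas 5 and 6(ii). For the remaining case, rescale as in Definition 7.

For a non-empty set $X$ of centers, let $u$ be the number of uncovered clusters other than $Q$. Let $c$ be their average cost, and let $B=H_u$. Let $Z(X)$ be the expected future charge of $Q$, which is zero if $c=0$. If $Q$ is covered, put $\psi_X=\min\{1,\min_{x\in X\cap Q}\psi_x\}$. We claim that for $c>0$,
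$$Z(X)\le\begin{cases}B&\text{if $Q$ is uncovered,}\\ B+c\,\psi_X(B/c)&\text{if $Q$ is covered.}\end{cases}\tag{3}$$
The first line of (3) proves the lemma.

We use backward induction on $|X|$. Put $t=B/c$. Consider a successor state $X'$ in which $Q$ is covered, with parameters $B',c'$. Let $d$ be the slope of a supporting line of the concave function $\psi_{X'}$ at $t$. Since $\psi_{X'}(0)=0$ and $\psi_{X'}(s)\ge-s$, both $\psi_{X'}(t)-dt$ and $1+d$ are non-negative. The inductive hypothesis gives
$$Z(X')\le(1+d)B'+(\psi_{X'}(t)-dt)c', \tag{4}$$
and this also holds when $c'=0$. In particular, $Z(X')\le B+c\,\psi_{X'}(t)$ whenever $B'=B$ and $c'\le c$.

**Case (i): $Q$ is uncovered.** A draw $y\in Q$ is not charged, and leaves at most $B+c\min\{1,\psi_y(t)\}$. Draws from the other uncovered clusters have mass $uc$ and leave at most $B-1/u$. All other draws leave at most $B$. By (a),
$$f(P,X)\big(Z(X)-B\big)\le c\Big(\sum_{y\in Q}w(y)f(y,X)\min\{1,\psi_y(t)\}-1\Big)\le0.$$

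**Case (ii): $Q$ is covered.** Put $V=B+c\,\psi_X(t)$. If $\psi_X(t)=1$, let $d=0$. Otherwise let $x\in X\cap Q$ attain $\psi_X(t)$, and let $d=\psi_x'(t)$. In both cases $d$ is a supporting slope of $\psi_X$ at $t$.

A draw $y\in Q$ is charged $c$, and leaves at most $V-c(\psi_X(t)-\psi_y(t))_+$. By (2) and (4), a draw from an uncovered cluster leaves at most $V-(1+d)/u$ in expectation. All other draws leave at most $V$. Hence
$$f(P,X)\big(Z(X)-V\big)\le c\Big(\sum_{y\in Q}w(y)f(y,X)\big(1-(\psi_X(t)-\psi_y(t))_+\big)-1-d\Big).$$
If $\psi_X(t)=1$, the sum is the one in (a), so it is at most $1$. Otherwise, $f(y,X)\le K(x,y)$ and (b) bound the sum by $h_x-(e_x-d)=1+d$. Thus $Z(X)\le V$. □

For the lower bounds we add isolated points to one cluster, as in [4,5]. A *gadget* is a weighted set $Q\cup\{o\}$ with $|Q|\ge2$ and positive pairwise dissimilarities. It has an *anchor* $o$, a *hub* $x^*\in Q$, and cost $A=f(Q,x^*)$.

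Its *$(n,c)$-padding* adds $n$ *singletons*. Each has weight $c/\Lambda'$ and dissimilarity $\Lambda'$ to every other point, where $\Lambda'$ exceeds all values in the gadget. Padding preserves both properties in Definition 1, and $0<f^*(P,n+2)\le A$.

We always let $w(o)\to\infty$ first, so that $o$ is the first center. Each singleton then costs $c$ until it is drawn, and drawing it affects no other point. Let $J$ be the number of singletons that are missed in $n+2$ draws. The output costs at least $cJ$.

**Lemma 9.** *Suppose that $f(o,x)=\Lambda\kappa_x$ for $x\in Q$, and let $p_x$ be the probability distribution proportional to $w(x)\kappa_x$. If $\Lambda\to\infty$ and then $c\to\infty$, then*
$$c\Pr(J=1)\to H_n\sum_{x\in Q}p_xf(Q,x).$$

**Proof.** As $\Lambda\to\infty$, the second center is $x\in Q$ with probability $p_x$. The cost of $Q$ then becomes $\lambda=f(Q,x)$. Now $J$ is the number of the remaining $n$ draws that land in $Q$, and
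$$\Pr(J=0\mid x)=\prod_{j=1}^n\frac{jc}{jc+\lambda}=1-\frac{\lambda H_n}c+O(c^{-2}).$$
Some singleton is available at each of these draws, so $\Pr(J\ge2\mid x)\le n^2(\lambda/c)^2$. □

We can now determine the leading term for $\rho$-metrics.

**Theorem 10.** *For every $\rho\ge1$ and $k\ge3$,*
$$\rho(\rho+1)H_{k-2}\le\alpha_k(\rho)\le\rho(\rho+1)H_{k-1}+4\rho^2.$$

**Proof. Upper bound.** Apply Lemma 8 to an optimal partition, with $\gamma=\rho(\rho+1)$. Take a cluster $Q$ with center $x^*$ and cost $A>0$, scaled so that $w(Q)=\gamma A=1$. Put $a_x=f(x,x^*)$ and $K(x,y)=\rho(a_x+a_y)$. Then $e_x=\rho(a_x-\rho A)$. We take $\psi_x(t)=te_x$, so the right side of (b) is zero.

To prove (a), let $D$ be the minimum of $f(y,X)$ over the points $y\in Q$ with $a_y\le A$. These points satisfy $e_y\le-\rho^2(A-a_y)$. If $e_x>0$, then $\rho A<a_x$, so $e_x\le\rho^2(a_x-A)/\rho$ and
$$f(x,X)\le\rho D+\rho^2(a_x+A)\le\rho D+\gamma a_x.$$
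For such $x$ we get $f(x,X)\min\{1,te_x\}\le t\rho^2D(a_x-A)+\gamma a_x$. The remaining points contribute at most zero. Hence the sum in (a) is at most
$$\gamma A+t\rho^2D\sum_{x\in Q}w(x)\big((a_x-A)_+-(A-a_x)_+\big)=1.$$

**Lower bound.** We use a rare distant point, as in [3]. Let $Q=\{y,z,x^*\}$ have weights $1,\varepsilon,\varepsilon$, where $0<\varepsilon<1$. For $\Lambda\ge\rho$, set
$$f(y,x^*)=\varepsilon^2,\quad f(z,x^*)=1,\quad f(y,z)=\rho,\quad f(o,y)=f(o,x^*)=\Lambda,\quad f(o,z)=\rho\Lambda.$$
In every triangle the longest side is at most $\rho$ times the second longest, so this is a $\rho$-metric. We have $A=\varepsilon+\varepsilon^2$ and
$$\sum_{x\in Q}p_xf(Q,x)\ge\frac{\rho\varepsilon+\rho^2\varepsilon}{1+\varepsilon+\rho\varepsilon}.$$
Apply Lemma 9 with $n=k-2$, and let $\varepsilon\to0$. □

The same input settles the role of $\delta$ in Theorem 13 of [1].

**Corollary 11.** *Let $k\ge3$ and $\delta\in(0,1)$. On every $\rho$-metric, the ratio of Algorithm 1 is at most $(\rho(\rho+1)H_{k-1}+4\rho^2)/\delta$ with probability at least $1-\delta$. For $0<\alpha<\rho(\rho+1)H_{k-2}$ and all sufficiently small $\delta$, there is a $\rho$-metric on which the ratio is at least $\alpha/\delta$ with probability greater than $\delta$.*

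**Proof.** The first claim is Markov's inequality. For the second, take the gadget above with small $\varepsilon$, and let $c=\alpha A/\delta$. For small $\delta$ and large $\Lambda$, Lemma 9 gives $c\Pr(J=1)>\alpha A$. □

## 5. k-Means++ for M-estimators

For $r$-powers, Theorem 10 gives the coefficient $4^{r-1}+2^{r-1}$. To reach $2^r$ we use certificates of the form
$$\psi_x(t)=\begin{cases}te_x&\text{if }e_x\le0,\\[2pt] \dfrac{te_x}{1+tb_x}&\text{if }e_x>0,\end{cases}\tag{5}$$
with rates $b_x>0$. These functions are concave, vanish at 0, and are at least $-t$. Condition (b) is trivial when $e_x\le0$. When $e_x>0$, its right side is
$$e_x-\psi_x'(t)=\eta(2-\eta)e_x\le2b_x\psi_x(t),\qquad\text{where }\eta=\frac{tb_x}{1+tb_x}. \tag{6}$$

All sums in Lemmas 12–14 are over $Q$. Put $S=\sum_xw(x)(e_x)_+$ and $N=\sum_xw(x)(e_x)_-$. If $S=0$, then (a) and (b) both hold, so we assume that $S>0$. The next lemma removes $X$ and $t$ from condition (a).

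**Lemma 12.** *Let $(P,f)$ be an $\ell$-power with $2\le\ell\le3$. Suppose that $0<S\le N$, with $S<N$ if $\ell>2$. Put $q=S/N$ and*
$$\bar K_x=\frac1N\sum_yw(y)(e_y)_-K(x,y).$$
*Then the functions (5) satisfy (a) provided that*
$$\sum_{x:\,e_x>0}\frac{w(x)e_x\bar K_x}{b_x}\le(1-q)^{\ell-2}, \tag{7}$$
*where the right side is 1 for $\ell=2$.*

**Proof.** Let $L=\frac1N\sum_yw(y)(e_y)_-f(y,X)$. The triangle inequality for $f^{1/\ell}$ and Minkowski's inequality give $f(x,X)^{1/\ell}\le L^{1/\ell}+\bar K_x^{1/\ell}$.

For $e_x>0$, apply Hölder's inequality with weights $\frac1\ell,\frac1\ell,\frac{\ell-2}\ell$ to get
$$f(x,X)\le\Big(\frac{tL}{q^{\ell-2}}+\frac{\bar K_x}{b_x(1-q)^{\ell-2}}\Big)\Big(\frac1t+b_x\Big)\big(q+(1-q)\big)^{\ell-2}.$$
Since $\ell\le3$, we have $q^{\ell-2}\ge q$. Multiply by $w(x)\psi_x(t)=w(x)e_x/(1/t+b_x)$ and sum. By (7), the points with $e_x>0$ contribute at most $tLS/q+1=tLN+1$ to (a). The other points contribute exactly $-tLN$. □

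For $r\le2$ it suffices to count repairs by points with $e_y\le0$, as in the Euclidean argument of [4].

**Lemma 13.** *In an $r$-power with $1\le r\le2$, every cluster $Q$ with $A=f(Q,x^*)>0$ has a $2^rA$-certificate.*

**Proof.** Scale so that $w(Q)=2^rA=1$, and put $a_x=2^rf(x,x^*)$. These numbers have weighted mean 1. By Lemma 2 we may take $K(x,y)=(a_x+a_y)/2$. Then $e_x=(a_x-1)/2\ge-1/2$ and $S=N$. For $e_x>0$, let
$$b_x=\tfrac12\sum_{y:\,e_y\le0}w(y)K(x,y).$$
Then $\bar K_x\le b_x/N$, so (7) holds with $\ell=2$. If $\psi_x(t)<1$, the points with $e_y\le0$ contribute at least $2b_x\psi_x(t)$ to the left side of (b). Now use (6). □

The following lemma is the main step of the paper.

**Lemma 14.** *In an $r$-power with $2<r\le3$, every cluster $Q$ with $A=f(Q,x^*)>0$ has a $2^rA$-certificate.*

**Proof.** Scale so that $w(Q)=2^rA=1$, and put $z_x=\sqrt{2^rf(x,x^*)}$. Then $\sum_xw(x)z_x^2=1$. Define
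$$\mu=\sum_xw(x)z_x,\qquad\sigma=\sqrt{1-\mu^2},\qquad\beta=1-\frac1r,\qquad\theta=\frac r4.$$
By the triangle inequality through $x^*$ and Lemma 3, we may take
$$K(x,y)=z_xz_y+\frac{(z_x-z_y)^2}{2r}=\frac{z_x^2+z_y^2}{2r}+\beta z_xz_y.$$
This gives
$$h_x=\frac{z_x^2+1}{2r}+\beta\mu z_x,\qquad e_x=\frac{z_x^2-1}{2r}+\beta(\mu z_x-1). \tag{8}$$
We use (5) with $b_x=\theta h_x/2$.

**Proof of (a).** By (8), $N-S=\beta\sigma^2$. In the norms weighted by $w$,
$$\|z^2-1\|_1\le\|z-1\|_2\|z+1\|_2=2\sigma,\qquad\|\mu z-1\|_1\le\|\mu z-1\|_2=\sigma.$$
So (8) also gives $N+S\le\sigma/r+\beta\sigma=\sigma$. In particular $\sigma>0$ and $S<N$. With $\xi=\beta\sigma\in(0,1)$, we obtain
$$2S\le\sigma(1-\xi),\qquad2N\le\sigma(1+\xi),\qquad1-q=\frac{\beta\sigma^2}N\ge\frac{2\xi}{1+\xi}.$$

As $z_y$ grows, $K(x,y)$ increases and $(e_y)_-$ does not. Chebyshev's sum inequality therefore gives $\bar K_x\le h_x$, and the left side of (7) is at most $8S/r$. Finally,
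$$\frac{8S}{r(1-q)^{r-2}}\le\frac4{r-1}\big(\xi(1-\xi)\big)^{3-r}\Big(\frac{1-\xi^2}2\Big)^{r-2}\le\frac{2^{r-2}}{r-1}\le1.$$
The second step uses $\xi(1-\xi)\le1/4$. The last holds because $2^{r-2}$ is convex and equals $r-1$ at $r=2$ and $r=3$. Lemma 12 with $\ell=r$ yields (a).

**Proof of (b).** Fix $t$ and omit it from the notation. Fix $x$ with $e_x>0$ and $\psi_x<1$, and write $z=z_x$ and $h=h_x$. Since $h>1$ and $\mu\le1$, (8) implies $z>1$ and $h\le z^2$.

Observe that $e_x=\sum_yw(y)(K(x,y)-z_y^2)$. By (6), it is enough to prove for each $y$ that
$$\min\{1,(\psi_x-\psi_y)_+\}\ge\eta(2-\eta)\Big(1-\frac{z_y^2}{K(x,y)}\Big). \tag{9}$$
The right side is at most 1, and it is non-positive when $z_y\ge z$. So let $z_y=vz$ with $0\le v<1$. We show that $\psi_x-\psi_y$ is at least the right side of (9).

*Bound on the right side.* Direct substitution gives
$$1-\frac{z_y^2}{K(x,y)}=(1-v)\Big(1-\frac{v(1-v)}{1-v+2rv}\Big)^{-1}\le(1-v)\frac{2r+5}{2r+4}.$$
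The inequality is trivial for $v=0$. For $v>0$ it follows from $\frac1v+\frac{2r}{1-v}\ge(1+\sqrt{2r})^2\ge2r+5$.

Next, $\theta\,\frac{2r+5}{2r+4}\le1-\frac1{2r}$. Indeed, this is equivalent to $-2r^3+3r^2+12r-8\ge0$, and this polynomial decreases on $[2,3]$ to the value 1. Put $\tau=t/(1+tb_x)$, so that $2\eta=\tau\theta h$. The right side of (9) is then at most
$$\tau h(1-v)\Big(1-\frac\eta2\Big)\Big(1-\frac1{2r}\Big). \tag{10}$$

*Bound on the difference.* By (8) and $z^2\ge h$,
$$h-h_y=(1-v)\Big(h+\frac{vz^2-1}{2r}\Big)\ge h(1-v)\Big(1+\frac{v-1/h}{2r}\Big). \tag{11}$$
Moreover,
$$\psi_x-\psi_y\ge\frac{\tau(h-h_y)}{F},\qquad\text{where }F=1+\frac{t\theta\,(e_y)_+}{2+t\theta}. \tag{12}$$
For $e_y>0$, (12) is an identity. For $e_y\le0$, it holds because $\psi_y=te_y\le\tau e_y$.

*Comparison.* By (10)–(12), it remains to prove
$$(2r-1)\Big(1-\frac\eta2\Big)F\le2r+v-\frac1h. \tag{13}$$
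The expression for $e_x$ in (8) is convex in $z_x$ and negative at 0, so $(e_y)_+\le ve_x$. Put $\zeta=\theta\psi_x/2\le3/8$. Then
$$1+\frac{t\theta e_x}{2+t\theta}=\frac1{1-\zeta},\qquad\eta=\frac{\zeta h}{h-1}.$$
It follows that
$$\Big(1-\frac\eta2\Big)F\le1-v+v\,\frac{1-\eta/2}{1-\zeta}. \tag{14}$$

**Case (i): $h\le2$.** Then $\eta/2\ge\zeta$, so (14) is at most 1. This gives (13), since $1/h<1$.

**Case (ii): $h>2$.** Since $\eta\ge\zeta$ and $\zeta\le3/8$, the fraction in (14) is at most $13/10$. As $r\le3$, the left side of (13) is at most
$$2r-1+\tfrac32v\le2r+v-\tfrac12\le2r+v-\tfrac1h.$$
This proves (13), and hence (b). □

For $r>3$ we need gadgets whose anchor stays at a finite distance. We use exponential clocks, as in [3]. Starting from $X=\{o\}$, each point $p$ joins $X$ at rate $w(p)f(p,X)$. The order of arrivals is distributed as in Algorithm 1. Let $W(T)$ be the number of arrivals from $Q$ up to time $T$, not counting the first.

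**Lemma 15.** *For every gadget that is an $r$-power and every $T>0$,*
$$\liminf_{k\to\infty}\frac{\tilde\alpha_k(r)}{\ln k}\ge\frac{E[W(T)]}{TA}.$$

**Proof.** Pad with $n=k-2$ and $c=(\ln n-\ln\ln n)/T$. Let $U$ be the number of singletons that have not arrived by time $T$. It is binomial with mean $\ln n$, and independent of $W(T)$.

Suppose that $W(T)\ge j$ and $U\ge j$, where $j\ge1$. Then at most $n-j$ singletons precede the $(j+1)$-th arrival from $Q$. That arrival is therefore among the $n+1$ draws after $o$, and so $J\ge j$. Hence
$$E[J]\ge\sum_{j\ge1}\Pr(W(T)\ge j)\Pr(U\ge j)\to E[W(T)].$$
The ratio is at least $cE[J]/A$, and $c/\ln k\to1/T$. □

**Theorem 16** (threshold at exponent three)**.**

*(i) For $1\le r\le3$ and $k\ge3$,*
$$2^rH_{k-2}\le\tilde\alpha_k(r)\le2^rH_{k-1}+4^r.$$

*(ii) For every $r>3$, $\ \liminf_{k\to\infty}\tilde\alpha_k(r)/\ln k>2^r$.*

*(iii) For every $r\ge1$, $\ \liminf_{k\to\infty}\tilde\alpha_k(r)/\ln k\ge3^r/10$.*

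**Proof.** In all the gadgets below, $f=\mathrm{dist}^r$.

(i) The upper bound follows from Lemmas 8, 13 and 14, with $\rho=2^{r-1}$ and $\gamma=2^r$.

The lower bound is known [5], and we recall a gadget for use in Section 6. Let $Q$ be a star with $M$ unit edges, whose hub and leaves each have weight $1/M$. Let all $\kappa_x=1$. Then $A=1$, and $\sum_xp_xf(Q,x)\to2^r$ as $M\to\infty$. Apply Lemma 9.

(ii) Let $R$ be large, $T=1/R$ and $\varepsilon=1/(4rR)$. Let $Q$ be a star with $M$ *short* edges of length $(1-\varepsilon)/2$ and $M$ *long* edges of length $(1+\varepsilon)/2$. Each point of $Q$ has weight $1/(2M)$. Join $o$ to every short leaf by an edge of length $R$, and use shortest-path distances. The long leaves are at distance $R+1$ from $o$, and
$$2^rA=\tfrac12\big((1-\varepsilon)^r+(1+\varepsilon)^r\big)\le\cosh(r\varepsilon)\le1+\frac1{16R^2}.$$

Let $M\to\infty$. The total rate stays bounded. The hub and any fixed number of drawn leaves account for only $O(1/M)$ of it. So $E[W(T)]$ converges to its value in the following process.

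- The first arrival has rate $(R^r+(R+1)^r)/2\ge R^r$. It is a long leaf with probability
$$p=\frac{(R+1)^r}{R^r+(R+1)^r}=\frac12+\frac r{4R}+O(R^{-2}).$$
- While only long leaves have arrived, the total rate is $\lambda_1=(1+(1+\varepsilon)^r)/2$. Short leaves arrive at rate $1/2$.
- Once a short leaf has arrived, the total rate is $\lambda_0=(1+(1-\varepsilon)^r)/2$.

At time $s\le T$ after the first arrival, the expected rate is therefore
$$\frac{\lambda_0+\lambda_1}2+\Big(pe^{-s/2}-\frac12\Big)(\lambda_1-\lambda_0).$$
The first term is at least 1 by convexity, and $\lambda_1-\lambda_0\ge r\varepsilon=1/(4R)$ by (1). For large $R$,
$$pe^{-s/2}-\frac12\ge\frac{r-1}{4R}-O(R^{-2})\ge\frac1{2R}.$$
So the expected rate is at least $1+1/(8R^2)$. The expected time left after the first arrival is at least $T-R^{-r}$. Thus
$$\lim_{M\to\infty}\frac{E[W(T)]}{TA}\ge2^r\,\big(1-R^{1-r}\big)\,\frac{1+1/(8R^2)}{1+1/(16R^2)}.$$
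Since $r>3$, we have $R^{1-r}=o(R^{-2})$, and the right side exceeds $2^r$ for large $R$. Fix such an $R$ and a large $M$, and apply Lemma 15.

(iii) This gadget is in the spirit of the $k=2$ examples in [3,5]. On the line, put $o$ at 0, a point of weight 1 at 3, and a point of weight $2^{-r}$ at 6. Put the hub at 4, with weight tending to zero. Then $A=2$.

The points 3 and 6 both have rate $3^r$, and the arrival of 6 does not change the rate of 3. Let $T=\frac54\cdot3^{-r}$. The point 6 and then the point 3 arrive by time $T$ with probability $\frac12(1-e^{-5/4})^2>\frac14$. Lemma 15 gives the bound $1/(8T)=3^r/10$. □

Together with the upper bound $3^{r-1}+2^r$ of [5], part (iii) shows that the coefficient of $\ln k$ has order $3^r$.

## 6. k-Means with m outliers

In this section $P$ is a multi-set of points of unit weight. For a multi-set $C$ and centers $X$, let $C_X$ be $C$ without its $m$ points farthest from $X$. Let $\mathrm{OPT}$ be the minimum of $f(P_X,X)$ over sets $X\subseteq P$ of size $k$. We consider inputs with $\mathrm{OPT}>0$.

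**Algorithm 2:** the reduction of [1, Corollary 17].

1. Let $Y$ be the output of Algorithm 1 with $k+m$ centers.
2. Move each point of $P$ to its nearest point of $Y$, breaking ties toward the earliest drawn. Call the resulting multi-set $C$.
3. Return a set $X\subseteq Y$ of size $k$ that minimizes $f(C_X,X)$.

Step 3 is exact, and the final cost discards $m$ points of its own choosing. One might hope that this removes the dependence on $m$. The next theorem shows that it does not.

**Theorem 17.** *Let $k\ge3$ and $m\ge1$, and consider the supremum of $E[f(P_X,X)]/\mathrm{OPT}$ for Algorithm 2.*

*(i) It is at least $\rho(\rho+1)H_{k+m-2}$ over $\rho$-metrics, and at least $2^rH_{k+m-2}$ over $r$-powers.*

*(ii) Over $r$-powers with $1\le r\le3$, it is $(2^r+o(1))\ln m$ as $m\to\infty$ with $\ln k=o(\ln m)$.*

**Proof.** (i) Pad the gadget of Theorem 10, or the star of Theorem 16(i), with $n=k+m-2$ singletons. Take $c$ and all weights rational. Choose $\Lambda'$ so that multiplying the weights by $\Lambda'/c$ turns every gadget weight into an integer greater than $m$. Read the new weights as multiplicities, so that each singleton is a single point. Opening $o$, the hub and $k-2$ singletons shows that $\mathrm{OPT}\le A\Lambda'/c$. Zero cost would require at least $3+(k-2)$ centers, so $\mathrm{OPT}>0$.

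Suppose that $o$ is drawn first and $J=1$. Then $Y$ consists of $o$, two points of $Q$, and $k+m-3$ singletons. The missed singleton moves to $o$. Opening the three gadget points of $Y$ and $k-3$ singletons gives cost zero on $C$. Every solution of cost zero must open these three points, since their multiplicities exceed $m$.

Thus $X$ misses $m+1$ singletons of $P$, and $f(P_X,X)\ge\Lambda'$. The expected ratio is at least $c\Pr(J=1)/A$, and Lemma 9 completes the proof.

(ii) The lower bound is (i). For the upper bound, let $X^*$ be optimal and $I=P_{X^*}$. Opening $X^*$ and its outliers shows that $f^*(P,k+m)\le\mathrm{OPT}$. By Theorem 16,
$$E[f(P,Y)]\le(2^rH_{k+m-1}+4^r)\,\mathrm{OPT}. \tag{15}$$
Lemmas 5 and 6, with $O=P\setminus I$, give
$$E[f(I,Y)]\le4^r(1+H_{k-1})\,\mathrm{OPT}. \tag{16}$$

Write $\mathrm{dist}=f^{1/r}$, and let $X'\subseteq Y$ consist of a nearest point to each center of $X^*$. If $p$ moves to $y\in Y$, then
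$$\mathrm{dist}(y,X')\le2\,\mathrm{dist}(y,X^*)\le2\big(\mathrm{dist}(p,Y)+\mathrm{dist}(p,X^*)\big).$$
Sum the $r$-th powers over $p\in I$. By the optimality of $X$ in Step 3,
$$f(C_X,X)\le2^{2r-1}\big(f(I,Y)+\mathrm{OPT}\big).$$
By (16), the expectation of this is $O(\ln k)\,\mathrm{OPT}$.

Finally, apply Minkowski's inequality over the random choices and over the points of $P$ that were moved to $C_X$:
$$E[f(P_X,X)]^{1/r}\le E[f(P,Y)]^{1/r}+E[f(C_X,X)]^{1/r}.$$
By (15) and $\ln k=o(\ln m)$, the right side is at most $\big((2^r+o(1))\ln m\cdot\mathrm{OPT}\big)^{1/r}$. □

## 7. Conclusion

The worst-case coefficient of $\ln k$ for k-means++ is $\rho(\rho+1)$ on $\rho$-metrics. For losses of exponent $r\ge1$ over arbitrary metrics, it is $2^r$ exactly when $r\le3$. In that range, the same constant multiplies $\ln m$ in the reduction from $m$ outliers, for fixed $k\ge3$. Three questions remain open: the exact coefficient for $r>3$, the best additive terms, and the exact dependence of Algorithm 2 on $\rho$.
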